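# Early stopping for boosting near a Hilbert ball: Lower bounds and the exact cost of a weak learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the base class of a boosting algorithm is the unit ball of a reproducing kernel Hilbert space, early stopping attains the minimax rate given by the localized Gaussian complexity. We show that an arbitrarily small perturbation can destroy this guarantee. For every $\gamma<1$, we construct a symmetric convex base class lying between $\gamma$ times a Sobolev ball and the ball itself. On this class, $L^2$-boosting with exact greedy steps misses the minimax rate by a power of the sample size, at every stopping time and under every averaging of the iterates. We also determine the size of the loss. If each step achieves a fraction $\gamma$ of the best correlation available in the ball, the worst-case rate of optimally stopped boosting is the minimax rate with the smoothness $\beta$ replaced by $2\gamma\beta/(1+\gamma)$. This rate is sharp up to constants for $L^2$-boost at every $\gamma$, and for LogitBoost when $\gamma>1/(2\beta)$. The exact greedy example attains the exponent to first order in $1-\gamma$.

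## 1 Introduction

A non-parametric fit can be regularized by constraining it, or by stopping an iterative algorithm before it converges. The theory of constrained estimators is insensitive to the fine shape of the function class. Two classes that agree up to a constant factor have comparable localized complexities, and hence the same worst-case rates. It is natural to expect similar behavior from early stopping.

The known results support this expectation. Optimal rates for stopped $L^2$-boosting over spline and kernel classes were developed in [2, 3, 4]. Wei, Yang and Wainwright [1] considered the general boosting update of Mason et al. [5], and asked whether localized complexities characterize early stopping as sharply as they characterize penalization. They proved that this is so, for a broad family of losses, when the base class is the unit ball of a reproducing kernel Hilbert space (RKHS). Later work carried the connection over to mirror descent [6, 7]. In particular, Wegel et al. [7] treat general convex bodies, with a mirror potential that need only approximate the squared gauge of the body. Is boosting equally tolerant when its base class is only approximately a Hilbert ball, or when its greedy step is only approximately solved?

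We show that it is not, and we compute the cost. Suppose that the kernel eigenvalues decay as $j^{-2\beta}$, and that each step achieves a fraction $\gamma$ of the best correlation over the ball. The worst-case squared error of optimally stopped boosting is then of order
$$
n^{-\frac{2\beta s}{2\beta s+1}},\qquad\text{where } s=\frac{2\gamma}{1+\gamma}.
$$
For the first-order Sobolev kernel, $n^{-2/3}$ becomes $n^{-4\gamma/(1+5\gamma)}$. To first order in $1-\gamma$, the same loss occurs with *exact* greedy steps over a base class fixed before the responses are seen. That class has the same localized Gaussian complexity as the ball, up to the factor $\gamma$. Localized complexity therefore cannot determine the rate of early-stopped boosting.

The closest earlier work concerns optimization and approximation. Approximate greedy steps were studied by Temlyakov [8], and our parameter $\gamma$ is the edge of Grubb and Bagnell [9], measured in the RKHS. For gradient methods with relative errors, there are linear rates under strong convexity [9, 10], bounds on the gradient norm [11], and rates for explicitly regularized variants [12]. These papers do not address overfitting. Livshitz and Temlyakov [13] and Klusowski and Siegel [14] built dictionaries on which noiseless matching pursuit converges slowly. From their constructions we borrow the idea of atoms that deposit error in coordinates not yet visited. Here the class must stay arbitrarily close to a prescribed ellipsoid, and the lower bound must survive noise and hold at all iterations.

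Section 2 describes the model and the algorithms. Section 3 states the main results, and Section 4 specializes them to particular kernels. The proofs are in Section 5, with technical lemmas in the appendix.

## 2 Background and problem formulation

### 2.1 The model and the kernel

Given fixed covariates $x_1,\dots,x_n$, we observe $Y_i=\Phi'(f^*(x_i))+w_i$ and use the empirical loss
$$
\mathcal L_n(f)=\frac1n\sum_{i=1}^n\big\{\Phi(f(x_i))-Y_if(x_i)\big\}.
$$
The choice $\Phi(\theta)=\theta^2/2$ gives least squares and $L^2$-boost. The choice $\Phi(\theta)=\log(1+e^\theta)$, with $Y_i\in\{0,1\}$, gives LogitBoost.

Let $\mathbb K$ be a kernel with $\mathbb K(x,x)\le1$ whose normalized matrix $K=[\mathbb K(x_i,x_j)/n]$ is invertible. We identify each function in $\mathscr H=\operatorname{span}\{\mathbb K(\cdot,x_i)\}$ with its vector of values. The empirical and Hilbert inner products are
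$$
\langle f,f'\rangle_n=\tfrac1n f^\top f',\qquad \langle f,f'\rangle=\langle f,K^{-1}f'\rangle_n .
$$
A norm without a subscript is the Hilbert norm, and $\mathbb B$ is its unit ball. With $\|f\|_\infty=\max_i|f(x_i)|$, we have $\|f\|_n\le\|f\|_\infty\le\|f\|$. Let $1\ge\mu_1\ge\dots\ge\mu_n>0$ be the eigenvalues of $K$, with eigenvectors $\psi_j$ orthonormal in $\mathscr H$.

### 2.2 Base classes and weak learners

Fix a step size $\alpha\in(0,1]$. Starting from $f^0=0$, boosting performs the updates
$$
f^{t+1}=f^t-\alpha\langle g^t,d^t\rangle d^t,\qquad g^t=K\big(\Phi'(f^t)-Y\big). \tag{1}
$$
Here $g^t$ is the gradient of $\mathcal L_n$ in $\mathscr H$, and $\langle g^t,d\rangle=\langle\Phi'(f^t)-Y,d\rangle_n$ is the correlation of $d$ with the residuals.

In *exact greedy boosting over a base class $\mathscr F$*, the direction $d^t$ maximizes this correlation over $\mathscr F$. The case $\mathscr F=\mathbb B$ is the algorithm analyzed in [1]. More generally, we call the sequence *$\gamma$-admissible* if
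$$
\|d^t\|\le1\quad\text{and}\quad\langle g^t,d^t\rangle\ge\gamma\|g^t\|\qquad\text{for all }t. \tag{2}
$$
A *$\gamma$-weak learner* is a rule that produces such a direction from $g^0,\dots,g^t$. Exact greedy boosting is $\gamma$-admissible whenever $\gamma\mathbb B\subseteq\mathscr F\subseteq\mathbb B$.

Throughout, $\gamma\in(0,1)$ and
$$
s=\frac{2\gamma}{1+\gamma},\qquad b=1-s=\frac{1-\gamma}{1+\gamma}.
$$

## 3 Main results

### 3.1 Assumptions

We assume that $\Phi\in C^3$, with $0<\Phi''\le1$ and $|\Phi'''|\le L$, where $L=0$ for least squares. The noise variables are independent, centered and sub-Gaussian with parameter $\sigma$. For the lower bounds, their variances are at least some $\sigma_0^2>0$.

Two conditions on the kernel are invoked as needed. In both, $\beta>1/2$ and $\vartheta=1/(2\beta)$.

**(P) Regular polynomial decay.** For all $j$, we have $C_K^{-1}j^{-2\beta}\le\mu_j\le C_Kj^{-2\beta}$ and $\mu_j\le(1+C_K/j)\mu_{j+1}$.

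**(S) Sup-norm interpolation.** For all $f\in\mathscr H$, we have $\|f\|_\infty\le C_K\|f\|_n^{1-\vartheta}\|f\|^{\vartheta}$.

Positive constants $c,C$ may change from line to line. They may depend on fixed parameters such as $\alpha,\beta,\gamma,\Phi,\sigma,\sigma_0,C_K$, but not on $n$ or the iteration number. "With high probability" means with probability at least $1-Ce^{-n^c}$. We write
$$
r_n(s)=n^{-2\beta s/(2\beta s+1)},
$$
so that $r_n(1)$ is the usual minimax rate over $\mathbb B$ under (P).

### 3.2 Upper bound in terms of an inflated critical radius

The localized Gaussian complexity of $\mathbb B$ is controlled by $\mathcal R(\delta)=\big(\frac1n\sum_j\min\{\delta^2,\mu_j\}\big)^{1/2}$. Let $\delta_{n,\gamma}$ be the smallest $\delta>0$ such that
$$
\sigma\,\mathcal R(\delta^{1/s})\le\delta^{1+1/s}. \tag{3}
$$
For $s=1$, this defines the usual critical radius $\delta_n$. For $s<1$, it is the critical inequality for a Hilbert ball whose radius has been inflated to $\delta^{-(1-\gamma)/(2\gamma)}$.

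**Theorem 1.** *Let $\|f^*\|\le1$. Suppose either that the loss is least squares, or that (S) holds and $\gamma>\vartheta$. With probability at least $1-2\exp(-cn\delta_{n,\gamma}^2/\sigma^2)$, every $\gamma$-admissible sequence satisfies*
$$
\|f^t-f^*\|_n^2\le Ct^{-s}\qquad\text{for all }1\le t\le\delta_{n,\gamma}^{-2/s}.
$$
*The same bound holds for the averages $\bar f^t=\frac1t\sum_{k=1}^tf^k$.*

Stopping at the end of this range gives squared error of order $\delta_{n,\gamma}^2$, which is of order $r_n(s)$ under (P).

### 3.3 Lower bound for exact greedy boosting

The next theorem shows that the inflation is needed even when every greedy step is exact.

**Theorem 2.** *Consider least squares under (P). There are a universal constant $C_0$ and a number $\gamma_0(\beta)<1$ such that, for each $\gamma\in(\gamma_0,1)$,*
$$
s':=s+C_0(1-\gamma)^{3/2}<1
$$
*and the following holds for large $n$. There are a compact symmetric convex class $\mathscr F$ with $\gamma\mathbb B\subseteq\mathscr F\subseteq\mathbb B$ and a target $f^*\in\mathbb B$, both non-random, for which exact greedy boosting over $\mathscr F$ satisfies*
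$$
\inf\Big\{\|f-f^*\|_n^2:\ f\in\operatorname{conv}\{f^1,f^2,\dots\}\Big\}\ \ge\ c\,r_n(s')
$$
*with high probability, however ties are broken.*

The infimum covers all stopping rules and all averages of iterates, including oracle choices that know $f^*$. A class constructed for one value of $\gamma$ satisfies the inclusions for every smaller value, so a polynomial loss occurs for every $\gamma<1$. By Theorems 1 and 2, the worst such class loses a fraction
$$
\tfrac12(1-\gamma)+O\big((1-\gamma)^{3/2}\big)
$$
of the smoothness.

### 3.4 A matching lower bound for weak learners

For weak learners, Theorem 1 is sharp up to constants, with no need for $\gamma$ to be close to one.

**Theorem 3.** *Assume (P), and let $n$ be large.*

*(a) Consider least squares, and fix $\gamma\in(0,1)$ and $r>0$. There is a $\gamma$-weak learner such that, for every target with $\|f^*\|\le1$ and $\|f^*\|_n\ge r$, with high probability*
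$$
\inf\Big\{\|f-f^*\|_n^2:\ f\in\operatorname{conv}\{f^1,f^2,\dots\}\Big\}\ \ge\ c\,r_n(s).
$$

*(b) Consider a general $\Phi$. Suppose that (S) holds, that $\gamma>\vartheta$, and that the constant function $1$ has Hilbert norm at most $C_K$. For each fixed, sufficiently small $\theta\ne0$, there is a $\gamma$-weak learner such that, for the constant target $f^*\equiv\theta$, with high probability*
$$
\inf_{t\ge0}\|f^t-f^*\|_n^2\ \ge\ c\,r_n(s).
$$

The learner in part (a) does not know $f^*$, and extra smoothness of the target gives no protection against it. Part (b) applies to LogitBoost when the labels are i.i.d. flips of a slightly biased coin.

## 4 Consequences for various kernel classes

### 4.1 Rates as a function of decay

Let $N(T)=\sum_j\min\{1,T\mu_j\}$. With $T=\delta^{-2/s}$, inequality (3) reads $\sigma^2N(T)/n\le T^{-s}$. Under (P), we have $N(T)\asymp T^\vartheta$ for $1\le T\le n^{2\beta}$. If $\mu_j\le Ce^{-cj^q}$, then $N(T)\le C(\log T)^{1/q}$ for $T\ge2$. Theorems 1 and 3 therefore give the following.

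**Corollary 1.** *Consider least squares with $f^*\in\mathbb B$ and a $\gamma$-weak learner.*

*(a) If $\mu_j\le Ce^{-cj^q}$, then stopping at $T\asymp(n/\log^{1/q}n)^{1/s}$ gives squared error $O_P(\log^{1/q}n/n)$.*

*(b) Under (P), stopping at $T\asymp n^{2\beta/(2\beta s+1)}$ gives squared error $O_P(r_n(s))$. No stopping rule has a better rate for all such learners.*

Thus a weak learner preserves the statistical rate of [1] under exponential decay, but not under polynomial decay.

As an example, take the first-order Sobolev kernel $\mathbb K(x,x')=\frac12(1+\min\{x,x'\})$ with $x_i=i/n$. The matrix $[\min\{i,j\}/n^2]$ has eigenvalues $\big(2n\sin\frac{(2j-1)\pi}{4n+2}\big)^{-2}$. Since $2K$ is a rank-one perturbation of it, interlacing gives (P) with $\beta=1$. Summing the increments of $f(x_i)^2$ and applying Cauchy–Schwarz gives $\|f\|_\infty^2\le3\|f\|_n\|f\|$, which is (S). Also $\|1\|\le\sqrt2$. The sharp worst-case rate is therefore
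$$
n^{-4\gamma/(1+5\gamma)},
$$
for $L^2$-boost with any $\gamma\in(0,1)$ and for LogitBoost with $\gamma\in(1/2,1)$.

### 4.2 Comparison with constrained estimators

The same weak learner achieves the usual rate if it is used in the relaxed greedy update of Jones [15]:
$$
f^{t+1}=(1-a_t)f^t-a_td^t/\gamma,\qquad a_t=2/(t+2).
$$
These iterates remain in $\gamma^{-1}\mathbb B$, and (2) gives $\langle g^t,-d^t/\gamma\rangle\le\langle g^t,f^*\rangle$. Hence $E_t=\mathcal L_n(f^t)-\mathcal L_n(f^*)$ satisfies $E_{t+1}\le(1-a_t)E_t+2a_t^2/\gamma^2$, so that $E_t\le8/(\gamma^2t)$. The standard localization argument then gives squared error $O_P(1/t+\delta_n^2)$. The losses in Theorems 2 and 3 come from relying on early stopping as the only regularizer.

## 5 Proof of main results

Write $\Delta^t=f^t-f^*$. For $T\ge1$, define
$$
\|f\|_{[T]}^2=\|f\|_n^2+\frac{\|f\|^2}{T},\qquad Z_T=\sup_{f\neq0}\frac{|\langle w,f\rangle_n|}{\|f\|_{[T]}} .
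$$
With $\xi_j=\langle w,\psi_j\rangle_n/\sqrt{\mu_j}$, we have $Z_T^2=\sum_j\frac{T\mu_j}{1+T\mu_j}\xi_j^2$.

We use the Hanson–Wright inequality [16] in the following form. If $0\preceq Q\preceq I$, $\operatorname{tr}Q\le N$ and $0<u\le1$, then
$$
\mathbb P\big[|w^\top Qw-\mathbb E\,w^\top Qw|>u\sigma^2N\big]\le2e^{-cu^2N}. \tag{4}
$$
In particular, for any $N\ge N(T)$, we have $Z_T^2\le2\sigma^2N/n$ with probability at least $1-2e^{-cN}$.

### 5.1 Proof of Theorem 1

Let $E_t=\mathcal L_n(f^t)-\mathcal L_n(f^*)$ and $\Xi_t=|\langle w,\Delta^t\rangle_n|$. The excess risk is $D_t=E_t+\langle w,\Delta^t\rangle_n\ge0$. Our first lemma trades growth of the Hilbert norm against decrease of the loss, in the spirit of DeVore and Temlyakov [17].

**Lemma 1.** *Let $p\in\{1,2\}$ and $b_p=\frac{1-\gamma}{1-\gamma+p\gamma}$. Every $\gamma$-admissible sequence satisfies, for all $t\ge1$,*
$$
\|\Delta^t\|^2+tD_t\le Ct\,\Xi_t+Ct^{b_p}\Big\{\|f^*\|^2+\Xi_0+\sum_{k=1}^{t-1}k^{-b_p}\big(pE_k-\langle g^k,\Delta^k\rangle\big)_+\Big\}.
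$$

The second lemma controls the right-hand side.

**Lemma 2.** *Assume the conditions of Theorem 1 on the loss and kernel. If $\|f^*\|\le R\le2$ and $Z_T\le RT^{-s/2}$, then every $\gamma$-admissible sequence satisfies*
$$
\|\Delta^t\|^2+t\|\Delta^t\|_n^2\le CR^2t^{1-s}\qquad\text{for }1\le t\le T,
$$
*where $C$ does not depend on $R$ or $T$.*

These are proved in Sections A.1 and A.2.

Take $T=\delta_{n,\gamma}^{-2/s}$, which we may assume is at least one. By (3), $N(T)\le n\delta_{n,\gamma}^2/\sigma^2$. Hence (4) gives $Z_T^2\le2T^{-s}$ with the stated probability. Lemma 2 with $R=\sqrt2$ proves the bound for $f^t$. The bound for $\bar f^t$ follows from the triangle inequality, since $\frac1t\sum_{k\le t}k^{-s/2}\le2t^{-s/2}$. ∎

### 5.2 Tools for the lower bounds

Assume (P). Given $\bar s\in(0,1)$ and any constant $\chi>0$, we can choose an even integer $T\asymp n^{1/(\bar s+\vartheta)}$ such that
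$$
Z_T\le\chi T^{-\bar s/2}\quad\text{with high probability.} \tag{5}
$$
Indeed, (4) gives $Z_T^2\le CT^\vartheta/n$, so a small enough prefactor in $T$ suffices. For this choice, $T^{-\bar s}\asymp T^\vartheta/n\asymp r_n(\bar s)$ and $T=o(n^{2\beta})$.

Next, for each $x\in[Cn^{-2\beta},c]$ there is an even index $j$ with
$$
x\le\mu_j\le x(1+Cx^\vartheta). \tag{6}
$$
To see this, take the largest even $j$ with $\mu_j\ge x$, and note that $j\ge cx^{-\vartheta}$.

Both constructions act only on even coordinates, where they keep the bias large. The odd coordinates are left to overfit. The following lemma, proved in Section A.3, combines the two effects.

**Lemma 3.** *Consider least squares with $\|f^*\|\le1$. Fix $\bar s\in(0,1)$ and $c_0>0$, and let $T\asymp n^{1/(\bar s+\vartheta)}$. On an event of high probability, the conditions below imply that every $f\in\operatorname{conv}\{f^1,f^2,\dots\}$ satisfies $\|f-f^*\|_n^2\ge cT^{-\bar s}$.*

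1. *There are $\ell_t\in[c,C]$ such that $\langle g^{t+1},\psi_j\rangle=(1-\ell_t\mu_j)\langle g^t,\psi_j\rangle$ for all $t\ge0$ and all odd $j$.*
2. *Some $\zeta$ with $\|\zeta\|_{[T]}\le T^{\bar s/2}$ satisfies $\langle g^t,\zeta\rangle\ge0$ for all $t\ge1$, and $\langle g^t,\zeta\rangle\ge c_0$ for $1\le t\le T/2$.*
3. *$Z_T\le\frac{c_0}4T^{-\bar s/2}$.*

### 5.3 Proof of Theorem 2

Define $\epsilon>0$ by $\gamma^{-2}=1+\epsilon^2+\epsilon^3$. We take $\gamma$ close to one, so that $\epsilon$ is small. Then $\epsilon^2\asymp1-\gamma$ and $1-s\le(\epsilon^2+\epsilon^3)/4$. Choose $T$ as in (5) with $\bar s=s'$; the constant $\chi$ is fixed at the end. Set
$$
\ell=\alpha\gamma^2,\qquad W=\lceil\epsilon^{-2}\rceil,\qquad\rho=e^{-\epsilon^3/8},\qquad\omega_j=\tfrac12\epsilon^{3/2}\rho^j .
$$
For a small constant $\lambda_0\le\epsilon^2$, let
$$
\tau_t=\lambda_0^{-1}+\ell t,\qquad i_t=\lfloor\epsilon^{-1}\log(\lambda_0\tau_t)\rfloor,\qquad J=i_T+3W .
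$$
By (6), there are even-indexed eigenpairs $(\nu_j,e_j)$, $1\le j\le J$, with
$$
\lambda_0e^{-\epsilon j}\le\nu_j\le(1+\epsilon/2)\lambda_0e^{-\epsilon j}.
$$
These eigenvalues are distinct. In this proof, $g_j$ denotes $\langle g,e_j\rangle$, and all indices lie in $\{1,\dots,J\}$.

**Step 1: The class and the target.** Define
$$
f^*=-\sum_j\omega_je_j,\qquad p_i=\rho^{-i}\sum_{j>i}\omega_je_j .
$$
Since $\sum_{j>i}\omega_j^2\le\rho^{2i}$, all these vectors have norm at most one.

Call $\{j:i-2W<j\le i\}$ the $i$th window. For each $i$, and each unit vector $u$ that is a non-negative combination of the $e_j$ in that window, define the quadratic form
$$
q_{i,u}(g)=\epsilon^3A^2-2\epsilon Am-(1-\epsilon^2)m^2,\qquad A=\langle g,u\rangle,\quad m=\langle g,p_i\rangle .
$$
Because $u\perp p_i$, we have $A^2+m^2\le\|g\|^2$. It follows that $\|g\|^2+q_{i,u}(g)\ge(A-\epsilon m)^2\ge0$, and that
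$$
q_{i,u}(g)=(\epsilon^2+\epsilon^3)A^2+\epsilon^2m^2-(\epsilon A+m)^2\le(\epsilon^2+\epsilon^3)\|g\|^2 .
$$
Therefore
$$
S(g)=\Big(\|g\|^2+\max\big\{0,\ \max_{i,u}q_{i,u}(g)\big\}\Big)^{1/2}
$$
is a maximum of seminorms, and $\|g\|\le S(g)\le\|g\|/\gamma$. Let $\mathscr F$ be the convex body with support function $\gamma S$. It is symmetric, and $\gamma\mathbb B\subseteq\mathscr F\subseteq\mathbb B$.

The maximizers of $\langle g,d\rangle$ over $\mathscr F$ form the subdifferential $\gamma\,\partial S(g)$. The subdifferential of a maximum of a compact family of convex quadratics is the convex hull of the gradients of the active members [18, Section D.4.4]. Hence each greedy update is a convex combination of the updates
$$
f\mapsto f-\ell\big(g+\tfrac12\nabla q(g)\big), \tag{7}
$$
where $q$ ranges over the active forms, possibly including the zero form.

**Step 2: The dynamics.** Write $g_j^t=\nu_j\omega_jx_j^t$. The variable $x_j^0-1$ is centered and sub-Gaussian with squared parameter
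$$
\frac{\sigma^2}{n\nu_j\omega_j^2}\le\frac{CT^{1+\epsilon^2/4}}{n}.
$$
For $\epsilon$ small in terms of $\beta$, we have $1+\epsilon^2/4<s'+\vartheta$, so this bound is $O(n^{-c})$. Thus $|x_j^0-1|\le\epsilon$ for all $j$ with high probability. We work on this event.

Suppose that all $g_j>0$ and that $q_{i,u}$ is active. Then $q_{i,u}(g)\ge0$, which forces $0\le m\le\epsilon^2A/2$. In this range the form is strictly increasing in $A$. So $u$ is the normalized projection of $g$ onto the $i$th window, and $A$ is the norm $A_i$ of that projection. Since
$$
\tfrac12\nabla q_{i,u}(g)=(\epsilon^3A-\epsilon m)u-\big(\epsilon A+(1-\epsilon^2)m\big)p_i,
$$
update (7) becomes
$$
x_j\mapsto(1-\kappa_j\ell\nu_j)x_j+I\,\mathbf 1\{j>i\},\qquad 1\le\kappa_j\le1+\epsilon^3, \tag{8}
$$
where the *deposit* $I$ satisfies
$$
\ell\epsilon\rho^{-i}A_i\le I\le2\ell\epsilon\rho^{-i}A_i. \tag{9}
$$
The zero form gives $\kappa_j=1$ and $I=0$.

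Let $I_t$ be the deposit at step $t$, averaged with the convex weights if there are ties. Set $X_0=1+\epsilon$ and $X_{t+1}=X_t+I_t$. By induction, $0<x_j^t\le X_t$ for all $j$ and all $t\ge0$.

**Step 3: Locating the active window.** All constants in this step are universal. We prove by induction on $t\le T$ that the zero form is not active, and that
$$
i_t\le i\le i_t+3W\ \text{ for every active }i,\qquad I_t\le C_*\epsilon^2\ell X_t/\tau_t . \tag{10}
$$
Assume this for all steps before $t$, and put $y_j=\nu_j\tau_t=(1+O(\epsilon))e^{-\epsilon(j-i_t)}$.

First we bound $x_j^t$ from above. If $j\le i_t$, let $t'$ be the first step with $i_{t'}\ge j$. Then $\nu_j\tau_{t'}\le3$, and coordinate $j$ receives no deposit at steps $t',\dots,t-1$. If $j>i_t$, then $y_j\le3$. In both cases,
$$
x_j^t\le X_te^{3-y_j}. \tag{11}
$$

For a lower bound, take $j>i_t-W$. Let $t'$ be the first step with $i_{t'}+3W\ge j$, or $t'=t$ if there is none before $t$. Until step $t'$, coordinate $j$ receives every deposit in full. Hence (8) gives
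$$
x_j^t\ge(1-2\epsilon)X_{t'}\big(1-(1+\epsilon^3)\ell\nu_j\big)^t .
$$
Also $i_t-i_{t'}\le4W$, so $\tau_t/\tau_{t'}\le e^{C/\epsilon}$. The bound on the deposits in (10) then gives $X_t\le(1+C\epsilon)X_{t'}$. Consequently,
$$
x_j^t\ge(1-C\epsilon)X_te^{-(1+\epsilon)y_j}\qquad\text{for }j>i_t-W. \tag{12}
$$

Let $\Gamma=\epsilon\rho^{i_t}X_t/(2\tau_t)$ and $G^2=\sum_j(g_j^t)^2$. Then
$$
(g_j^t)^2=\Gamma^2\,\epsilon\,\rho^{2(j-i_t)}\,y_j^2\,(x_j^t/X_t)^2 .
$$
The factor $\rho^{2(j-i_t)}$ equals $(1+O(\epsilon))y_j^{\epsilon^2/4}$, and it is $1+O(\epsilon)$ when $|j-i_t|\le3W$. Sums over $j$ are Riemann sums in $\log y$ with mesh $\epsilon$. Thus (11) and (12) give
$$
G^2\le C\Gamma^2,\qquad\sum_{|j-i_t|\ge W}(g_j^t)^2\le Ce^{-2/\epsilon}\Gamma^2,\qquad\sum_{j>i_t}(g_j^t)^2\ge c\Gamma^2 . \tag{13}
$$
Since $\int_0^\infty ye^{-2y}dy=1/4$, they also give
$$
G\ge(1-C\epsilon)\Gamma/2\qquad\text{when }i_t\ge W. \tag{14}
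$$

For the window $i=i_t+W$, the bounds (13) show that $A_i^2\ge(1-Ce^{-2/\epsilon})G^2$ and $m\le Ce^{-1/\epsilon}G$. Its best form therefore has value at least $(1-\epsilon)\epsilon^3G^2>0$, so the zero form is not active. Since $q_{i,u}(g^t)\le\epsilon^3A_i^2$ for every $(i,u)$, each active window satisfies
$$
A_i^2\ge(1-\epsilon)G^2 . \tag{15}
$$
The third bound in (13) now excludes $i<i_t$, and the second excludes $i>i_t+3W$. Finally, (9) and the first bound in (13) give the bound on $I_t$. The constant $C_*$ comes from (11) alone, so it does not grow during the induction. This proves (10).

**Step 4: Growth of the error.** For $t\le T$ with $i_t\ge W$, the bounds (9), (10), (14) and (15) give
$$
I_t\ge a\,\ell X_t/\tau_t,\qquad a=(1-C\epsilon)\epsilon^2/4,
$$
with $C$ universal. Hence $X_{t+1}/X_t\ge(\tau_{t+1}/\tau_t)^a$ at these steps, and so $X_t\ge c\tau_t^a$ for all $t\le T$.

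For $j=i_t+1$, we have $\nu_j\asymp1/\tau_t$ and $\omega_j\asymp\tau_t^{-\epsilon^2/8}$, and (12) gives $x_j^t\ge cX_t$. If $C_0$ is a large enough universal constant, then $a-\epsilon^2/8\ge(1-s')/2$. It follows that
$$
\omega_jx_j^t\ge c\,\nu_j^{-(1-s')/2}.
$$

Take $\zeta=c\sum_j\nu_j^{-(1+s')/2}e_j$. Since $\nu_J\asymp1/T$ and the $\nu_j$ decay geometrically, $\|\zeta\|_{[T]}\le T^{s'/2}$ for small $c$. Moreover,
$$
\langle g^t,\zeta\rangle=c\sum_j\nu_j^{(1-s')/2}\omega_jx_j^t .
$$
This quantity is positive for all $t$. For $t\le T$, it is at least a constant $c_0$ that does not depend on $T$. Since each $\nabla q$ has only even coordinates, condition 1 of Lemma 3 holds with $\ell_t=\ell$. Choosing $\chi=c_0/4$ and applying Lemma 3 completes the proof. ∎

### 5.4 Proof of Theorem 3

Let $\eta=\sqrt{1-\gamma^2}$ and $\bar\ell=1/(1-\eta)$. The learner tilts its steps along a moving direction $h(\tau)$, designed so that its inner product with the error is essentially non-decreasing while $h(\tau)$ shrinks. Section A.4 constructs this path. We write $\hat h=h/\|h\|$.

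**Lemma 4.** *Assume (P), and let $C\le T\le cn^{2\beta}$. For any choice of the signs of the $\psi_j$, there are smooth paths $h,k:[0,\bar\ell T]\to\mathscr H$ with $h'=Kk$ and the following properties, with constants independent of $T$.*

*(a) Whenever $\tau',\tau''\in[\tau,\tau+\bar\ell]$ lie in the domain,*
$$
\eta\langle\hat h(\tau),h(\tau'')\rangle-\|k(\tau')-h(\tau'')\|\ge c(1+\tau)^{-b/2-\vartheta}.
$$

*(b) $\|k(\tau)\|\le C(1+\tau)^{-b/2}$, $\ \|k(\tau)\|_n\le C(1+\tau)^{-(1+b)/2}$, and $\|K^{-1}h(\tau)\|_{[T]}\le CT^{s/2}$.*

*(c) $0\le\langle h(\tau),\psi_j\rangle\le C\langle h(0),\psi_j\rangle$, and these coordinates vanish unless $j$ is even and $\bar\ell\mu_j\le1$.*

We treat both parts of the theorem together. In part (a), put $R=1$. In part (b), put $R=C_K|\theta|\le1$ and $r=1/C_K$. In both cases $\|f^*\|\le R$ and $\|f^*\|_n\ge rR$. There are also scalars $m,m_0\in[c,1]$ such that
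$$
\Phi''(f^*(x_i))=m\ \text{ for all }i,\qquad\Phi'(0)-\Phi'(f^*)=m_0\Delta^0 .
$$
By (5), choose $T$ so that $Z_T\le\chi RT^{-s/2}$ with high probability, where $\chi\le1$ is small. We work on this event. Up to (18), constants do not depend on $R$ or $\chi$.

**The learner.** Choose the signs of the $\psi_j$ so that $\langle g^0,\psi_j\rangle\ge0$, and start a clock at $\tau_0=0$. In a first phase, the learner returns
$$
d^t=v^t/\|v^t\|,\qquad v^t=g^t-\eta\|g^t\|\hat h(\tau_t).
$$
Condition (2) holds because $2\langle g^t,v^t\rangle=\gamma^2\|g^t\|^2+\|v^t\|^2\ge2\gamma\|g^t\|\|v^t\|$. The update is
$$
f^{t+1}=f^t-\ell_tv^t,\qquad\ell_t=\alpha\langle g^t,v^t\rangle/\|v^t\|^2\in[\alpha/2,\bar\ell\,],
$$
and the clock advances by $\tau_{t+1}=\tau_t+m\ell_t$. If $g^t=0$, take $d^t=0$ and $\ell_t=\alpha$.

This phase ends at the first $t_*\ge T/2$ with
$$
\|g^{t_*}\|^2\le C_1T^{-1-s}, \tag{16}
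$$
or at time $T$ if there is no earlier such step. From then on, the learner returns the exact maximizer over $\mathbb B$.

The sequence is $\gamma$-admissible, so Lemma 2 and the descent bound (19) give
$$
\sum_{t=T/2}^{T-1}\|g^t\|^2\le C(E_{T/2}-E_T)\le CT^{-s}.
$$
For large $C_1$, condition (16) is therefore met at some $t_*<T$.

**The first phase.** Let $M_t=\langle\Delta^t,h(\tau_t)\rangle$. Define $\varrho^t=\Phi'(f^t)-\Phi'(f^*)-m\Delta^t$, so that $|\varrho^t|\le L(\Delta^t)^2$ pointwise and $m\Delta^t=K^{-1}g^t+w-\varrho^t$. Using $h'=Kk$, we obtain for $t<t_*$
$$
m(M_{t+1}-M_t)=\int_{\tau_t}^{\tau_{t+1}}\Big\{\langle g^t,k(\tau)-h(\tau_{t+1})\rangle+\eta\|g^t\|\langle\hat h(\tau_t),h(\tau_{t+1})\rangle+\langle w-\varrho^t,k(\tau)\rangle_n\Big\}d\tau . \tag{17}
$$

By Lemma 4(a), the sum of the first two terms is non-negative. At $t=0$, its integral is at least $c\|g^0\|$. For small $\chi$ this is at least $cR$, because
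$$
R\|g^0\|\ge\langle g^0,\Delta^0\rangle\ge m_0r^2R^2-2\chi R^2 .
$$

By Lemma 4(b), the total contribution of the noise is at most
$$
Z_T\int_0^{\bar\ell T}\|k(\tau)\|_{[T]}\,d\tau\le CZ_TT^{s/2}\le C\chi R .
$$

The remainder $\varrho^t$ vanishes for least squares. In part (b), Lemma 2, Lemma 4(b) and (S) give, for $\tau\in[\tau_t,\tau_{t+1}]$,
$$
|\langle\varrho^t,k(\tau)\rangle_n|\le L\|\Delta^t\|_n^2\|k(\tau)\|_\infty\le CLR^2(1+\tau)^{-1-(s-\vartheta)/2}.
$$
This is integrable because $s>\gamma>\vartheta$.

Finally, the choice of signs gives
$$
m_0M_0=\langle g^0,K^{-1}h(0)\rangle+\langle w,K^{-1}h(0)\rangle_n\ge-C\chi R .
$$
Summing (17), we conclude that
$$
M_t\ge(c-C\chi-CLR)R\ge c'R\qquad\text{for }1\le t\le t_*, \tag{18}
$$
provided that $\chi$ is small and, in part (b), that $\theta$ is small.

**Conclusion of part (a).** By Lemma 4(c), the coordinates of $g^t$ on the support of $h(0)$ stay non-negative for all $t$. Hence $\langle g^t,K^{-1}h(0)\rangle\ge0$ always. For $1\le t\le T/2$ and small $\chi$,
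$$
C\langle g^t,K^{-1}h(0)\rangle\ge\langle g^t,K^{-1}h(\tau_t)\rangle=M_t-\langle w,K^{-1}h(\tau_t)\rangle_n\ge c'/2 .
$$
The odd coordinates are never tilted. After decreasing $\chi$ if necessary, Lemma 3 applies with $\zeta$ a constant multiple of $K^{-1}h(0)$.

**Conclusion of part (b).** The case $t=0$ is immediate. For $1\le t\le t_*$, we have
$$
M_t=\langle\Delta^t,K^{-1}h(\tau_t)\rangle_n\le CT^{s/2}\|\Delta^t\|_n,
$$
and (18) gives the claim.

For $t\ge t_*$, we have $g^{t+1}=(I-\alpha H_t)g^t$, where the averaged Hessian satisfies $0\preceq H_t\preceq I$. So the bound (16) holds at all later steps.

Let $\tilde w$ be the projection of $w$ onto $\psi_1,\dots,\psi_d$, where $d=\lceil\kappa T^\vartheta\rceil$. By (4), $\|\tilde w\|_n^2\ge cd/n\ge c\kappa T^{-s}$ with high probability. On the other hand,
$$
\|\tilde w\|_n^2=\langle\Phi'(f^t)-\Phi'(f^*),\tilde w\rangle_n-\langle g^t,\tilde w\rangle\le\|\tilde w\|_n\big(\|\Delta^t\|_n+\|g^t\|/\sqrt{\mu_d}\big).
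$$
Thus $\|\Delta^t\|_n\ge(c\kappa^{1/2}-C\kappa^\beta)T^{-s/2}$. Since $\beta>1/2$, a small constant $\kappa$ completes the proof. ∎

## 6 Discussion

The agreement between early stopping and penalization established in [1] does not extend to any constant-factor neighborhood of a Sobolev ball. Under regular polynomial decay, a weak learner with edge $\gamma$ retains exactly a fraction $2\gamma/(1+\gamma)$ of the smoothness in the worst case. Exact greedy boosting over a nearby class can lose the same amount to first order. An explicit constraint removes the loss.

Several questions remain. For exact greedy boosting, we have identified the worst-case exponent only to first order in $1-\gamma$, and our class depends on the design points. Our results are for fixed design, and they require bounded $\Phi''$, which leaves out AdaBoost. Finally, the constructions are worst-case. It would be useful to know which practical weak learners suffer a comparable loss.

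## A Proof of technical lemmas

### A.1 Proof of Lemma 1

We drop the index $t$, and mark step $t+1$ with a plus sign. Put $v=\langle g,d\rangle d$. By (2), both $\|v\|^2$ and $\gamma^2\|g\|^2$ are at most $\langle g,v\rangle$. Hence
$$
\|v-\gamma g\|^2\le2(1-\gamma)\langle g,v\rangle .
$$
The loss is convex and $1$-smooth in $\mathscr H$, so
$$
E-E^+\ge\alpha\langle g,v\rangle-\tfrac{\alpha^2}2\|v\|^2\ge\tfrac{\alpha\gamma^2}2\|g\|^2. \tag{19}
$$

Let $u=g-g^+=\alpha Hv$, where $0\preceq H\preceq I$ is the averaged Hessian. Then $\|u\|^2\le\langle u,v\rangle$ and $\|v-u\|\le\|v\|\le\|g\|$. Smooth convexity gives $E-E^+\ge\alpha\langle g^+,v\rangle+\frac12\|u\|^2$ [19, Theorem 2.1.5]. Since $\alpha\le1$, it follows that
$$
\langle g,v\rangle\le\frac{E-E^+}{\alpha}+\langle u,v\rangle-\tfrac12\|u\|^2 .
$$

Set $e=v-\gamma g-u$. Expanding the square, and using $2\langle g,u\rangle=\|g\|^2-\|g^+\|^2+\|u\|^2$, we find that
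$$
\|e\|^2\le\frac{2(1-\gamma)}{\alpha}(E-E^+)+\gamma\big(\|g\|^2-\|g^+\|^2\big)-2\gamma\big(\langle u,v\rangle-\|u\|^2\big).
$$
With $\tilde E=E+\frac{\alpha\gamma}{2(1-\gamma)}\|g\|^2$, this yields
$$
\alpha\|e\|^2\le2(1-\gamma)(\tilde E-\tilde E^+). \tag{20}
$$

Now let $z=\Delta-\alpha g$. Then $z^+=z-\alpha(v-u)=z-\alpha(\gamma g+e)$, so
$$
\|z^+\|^2\le\|z\|^2-2\alpha\gamma\langle g,\Delta\rangle-2\alpha\langle z,e\rangle+3\|g\|^2 .
$$
Put $a=2\alpha(1-\gamma)/b_p$. For $t\ge1$, Young's inequality and (20) give
$$
-2\alpha\langle z,e\rangle\le\frac{b_p}{t}\|z\|^2+a(t+1)(\tilde E-\tilde E^+).
$$
Since $a(1-b_p)=2\alpha\gamma p$, the potential $V_t=\|z^t\|^2+at\tilde E_t$ satisfies
$$
V_{t+1}\le\Big(1+\frac{b_p}t\Big)V_t+2\alpha\gamma\big(pE_t-\langle g^t,\Delta^t\rangle\big)+C\|g^t\|^2 .
$$

We unroll this recursion, using $\prod_{k=1}^{t-1}(1+b_p/k)\asymp t^{b_p}$ and $V_1\le C(\|f^*\|^2+\Xi_0+\|g^0\|^2)$. By (19), the gradient terms satisfy
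$$
\sum_{k=0}^{t-1}\|g^k\|^2\le C(E_0-E_t)\le C(\|f^*\|^2+\Xi_0+\Xi_t).
$$
The claim follows because $t^{b_p}\le t$ and $\|\Delta^t\|^2+tD_t\le C(V_t+at\,\Xi_t)$. ∎

### A.2 Proof of Lemma 2

Let $U_t=\|\Delta^t\|^2+t\|\Delta^t\|_n^2$. The hypothesis gives $\Xi_0\le2R^2$ and, for $1\le t\le T$,
$$
\Xi_t\le RT^{-s/2}\sqrt{U_t/t}. \tag{21}
$$

**A sup-norm bound.** This step is not needed for least squares. Apply Lemma 1 with $p=1$, for which $b_1=1-\gamma$ and the sum vanishes by convexity. Since $s\ge\gamma$,
$$
\|\Delta^t\|^2+tD_t\le C\big(t^{1-\gamma}+t^{(1-\gamma)/2}\sqrt{U_t}\big).
$$
Let $\Lambda=1+\|\Delta^t\|_\infty$. As $\|f^*\|_\infty\le2$ and $\Phi''\ge c$ on $[-3,3]$, convexity gives $D_t\ge c\|\Delta^t\|_n^2/\Lambda$. The display then implies $U_t\le C\Lambda^2t^{1-\gamma}$. Substituting this back gives $\|\Delta^t\|^2\le C\Lambda t^{1-\gamma}$. By (S),
$$
\|\Delta^t\|_\infty\le C\Lambda^{1-\vartheta/2}t^{-(\gamma-\vartheta)/2}.
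$$
Hence $\Lambda\le C$ and $\|\Delta^t\|_\infty\le Ct^{-c}$. In particular $D_t\ge c\|\Delta^t\|_n^2$, as also holds for least squares.

**The sharp exponent.** Apply Lemma 1 with $p=2$, for which $b_2=1-s$. Taylor expansion gives
$$
2E_k-\langle g^k,\Delta^k\rangle\le\Xi_k+L\|\Delta^k\|_\infty\|\Delta^k\|_n^2 .
$$
Setting $y_t=U_t/(R^2t^{1-s})$ and using (21), we obtain
$$
y_t\le C\Big\{1+\sqrt{y_t}+\sum_{k=1}^{t-1}\big(T^{-s/2}k^{s/2-1}\sqrt{y_k}+k^{-1-c}y_k\big)\Big\}.
$$
Absorb $\sqrt{y_t}$ into the left side, and bound $\sqrt{y_k}$ by $1+y_k$. The coefficients have a bounded sum over $k\le T$, so the discrete Gronwall inequality gives $y_t\le C$. ∎

### A.3 Proof of Lemma 3

For least squares, $\Delta^t=K^{-1}g^t+w$. Suppose first that $f$ puts weight at least $1/2$ on the steps $t\le T/2$. Conditions 2 and 3 give $\langle f-f^*,\zeta\rangle_n\ge c_0/4$, and the claim follows from Cauchy–Schwarz.

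Otherwise, let $\mathcal J$ be the set of odd indices in $[T^\vartheta,2T^\vartheta]$, on which $\mu_j\asymp1/T$. Let $\tilde w$ be the projection of $w$ onto these eigenvectors. By (4), with high probability,
$$
\|\tilde w\|_n^2\ge cT^\vartheta/n\ge cT^{-\bar s}.
$$
For $j\in\mathcal J$ and large $n$, the product $\pi_{tj}=\prod_{k<t}(1-\ell_k\mu_j)$ lies in $[0,1]$, and it is at most $1-c$ when $t>T/2$. Condition 1 gives
$$
\begin{aligned}
\langle\Delta^t,\tilde w\rangle_n&=\sum_{j\in\mathcal J}\Big\{(1-\pi_{tj})\xi_j^2-\pi_{tj}\sqrt{\mu_j}\langle f^*,\psi_j\rangle\xi_j\Big\}\\
&\ge c\,\mathbf 1\{t>T/2\}\|\tilde w\|_n^2-CT^{-1/2}\|\tilde w\|_n .
\end{aligned}
$$
Averaging over $t$ yields $\|f-f^*\|_n\ge cT^{-\bar s/2}-CT^{-1/2}$. This suffices because $\bar s<1$. ∎

### A.4 Proof of Lemma 4

**The profile.** Define
$$
y(x)=\big(1+(1+\gamma)x\big)e^{-\gamma x},\qquad F=\eta^2y^2-(y'-y)^2 .
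$$
Since $y'-y=-(1+\gamma)^2xe^{-\gamma x}$, we have
$$
F(x)=(1+\gamma)e^{-2\gamma x}\big[(1-\gamma)+2(1-\gamma^2)x-2\gamma(1+\gamma)^2x^2\big].
$$
The exponent $b=(1-\gamma)/(1+\gamma)$ enters through the identity
$$
x^{b-1}F(x)=G'(x),\qquad G(x)=(1+\gamma)^2x^b\big(1+(1+\gamma)x\big)e^{-2\gamma x},
$$
which is checked by differentiation.

Let $\pi(dx)=x^{b-1}(1-x^\vartheta)\,dx$ on $(0,1)$. Integration by parts gives, for $u>0$,
$$
\int F(ux)\,\pi(dx)=\vartheta u^{-b}\int_0^1G(ux)x^{\vartheta-1}dx\ge c(1+u)^{-b-\vartheta}. \tag{22}
$$
The lower bound extends to $u=0$ by continuity. Also $F'(0)=2\eta^2>0$, so $F$ is increasing on some interval $[0,x_0]$ with $0<x_0\le1$.

**The paths.** Let $\lambda_0$ be a small constant. Until it is fixed, constants do not depend on it. Put
$$
\lambda=\frac{x_0}{\bar\ell T},\qquad\bar x=\max\{x,\lambda/\lambda_0\},
$$
with $T$ large enough that $\lambda\le\lambda_0$. Let $j(x)$ be the even index that (6) assigns to $\lambda_0\bar x$, and let $p_j=\pi\{x:j(x)=j\}$. Define
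$$
h(\tau)=\sum_j\sqrt{p_j}\,y(\tau\mu_j)\psi_j,\qquad k(\tau)=\sum_j\sqrt{p_j}\,y'(\tau\mu_j)\psi_j .
$$
Then $h'=Kk$. Property (c) holds for small $\lambda_0$, because $y$ is positive and bounded and $y(0)=1$.

**Norm bounds.** Write $u=\lambda_0\tau$. For $\tau\le\bar\ell T$, we have $\lambda/\lambda_0\le2/(1+u)$. Hence, for each fixed $q\ge0$,
$$
\int\bar x^{\,q}e^{-\gamma u\bar x}\,\pi(dx)\le C(1+u)^{-b-q}. \tag{23}
$$
The functions $y^2$, $(y')^2$, $(y'')^2$ and $(1+x)|F'|$ are all at most $Ce^{-\gamma x}$. It follows that
$$
\begin{aligned}
\|h\|+\|k\|&\le C(1+u)^{-b/2},\\
\|k\|_n&\le C(1+u)^{-(1+b)/2},\\
\|h'\|+\|k'\|&\le C\lambda_0(1+u)^{-1-b/2}.
\end{aligned} \tag{24}
$$

**Property (a).** If $\bar x\ne x$, then $u\bar x=\tau\lambda\le x_0$. So $F(u\bar x)\ge F(ux)$ for every $x$. By (6) and the mean value theorem,
$$
|F(\tau\mu_{j(x)})-F(u\bar x)|\le C(\lambda_0\bar x)^\vartheta e^{-\gamma u\bar x}.
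$$
Together with (22) and (23), this gives
$$
\eta^2\|h\|^2-\|k-h\|^2=\int F(\tau\mu_{j(x)})\,\pi(dx)\ge(c-C\lambda_0^\vartheta)(1+u)^{-b-\vartheta}.
$$
For small $\lambda_0$, dividing by $\eta\|h\|+\|k-h\|$ and using (24) yields
$$
\eta\|h(\tau)\|-\|k(\tau)-h(\tau)\|\ge c(1+u)^{-b/2-\vartheta}.
$$
This is (a) when $\tau'=\tau''=\tau$. Increasing $\tau'$ and $\tau''$ by at most $\bar\ell$ changes the left side of (a) by at most $C\lambda_0(1+u)^{-1-b/2}$. Since $\vartheta<1$, property (a) follows once $\lambda_0$ is fixed small enough.

**Property (b).** The first two bounds follow from (24). For the third, every eigenvalue in the support is at least $\lambda\asymp1/T$. Therefore
$$
\|K^{-1}h(\tau)\|_{[T]}^2\le C\sum_j\frac{p_j}{\mu_j}\le C\int_0^1\frac{x^{b-1}}{\bar x}\,dx\le C\lambda^{b-1}\le CT^{s}. \qquad ∎
$$

## References

[1] Y. Wei, F. Yang and M. J. Wainwright. Early stopping for kernel boosting algorithms: A general analysis with localized complexities. arXiv:1707.01543, 2017.

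[2] P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: Regression and classification. *J. Amer. Statist. Assoc.*, 98, 2003.

[3] Y. Yao, L. Rosasco and A. Caponnetto. On early stopping in gradient descent learning. *Constr. Approx.*, 26, 2007.

[4] G. Raskutti, M. J. Wainwright and B. Yu. Early stopping and non-parametric regression: An optimal data-dependent stopping rule. *J. Mach. Learn. Res.*, 15, 2014.

[5] L. Mason, J. Baxter, P. Bartlett and M. Frean. Boosting algorithms as gradient descent. *NIPS*, 1999.

[6] T. Vaškevičius, V. Kanade and P. Rebeschini. The statistical complexity of early-stopped mirror descent. arXiv:2002.00189, 2020.

[7] T. Wegel, G. Kur and P. Rebeschini. Sharp risk bounds for early-stopping in Gaussian linear regression. arXiv:2503.03426, 2025.

[8] V. N. Temlyakov. Weak greedy algorithms. *Adv. Comput. Math.*, 12, 2000.

[9] A. Grubb and J. A. Bagnell. Generalized boosting algorithms for convex optimization. arXiv:1105.2054, 2011.

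[10] E. de Klerk, F. Glineur and A. B. Taylor. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. arXiv:1606.09365, 2016.

[11] P. Vernimmen and F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.

[12] A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628, 2025.

[13] E. D. Livshitz and V. N. Temlyakov. Two lower estimates in greedy approximation. *Constr. Approx.*, 19, 2003.

[14] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

[15] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, 20, 1992.

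[16] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[17] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 5, 1996.

[18] J.-B. Hiriart-Urruty and C. Lemaréchal. *Fundamentals of Convex Analysis*. Springer, 2001.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
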